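# Masking Fault-Tolerance Distance: Exact Triangle Laws and Faster Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro, D'Argenio, Demasi and Putruele defined the masking distance between a nominal model and a fault-tolerant implementation as the value of a game. They proved a triangle inequality for finite transition systems with growing sets of faults. We show that the sum in this inequality can be replaced by a maximum. We also prove a reverse inequality, which applies when the second distance is below 1. These two laws are complete: they characterize the families of distances that occur along such sequences of systems, of any finite length. The same holds for the weak distance, provided that fault transitions are never padded with silent steps. The proofs rest on a formula that replaces the game by a shortest-path problem in the implementation. For systems with $N$ transitions in total, of which the smaller has $\nu$ states, this formula yields the strong distance in time $O(N(1+\log\nu))$ and linear space. The game graph used until now has at least $\nu N$ edges.

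## 1 Introduction

Fault-tolerant systems are seldom designed in one step. A first version handles the faults that its designers anticipate, and each later version accounts for further faults discovered in testing or in operation. A measure of fault-tolerance should therefore allow guarantees about consecutive versions to be combined into a guarantee about the last one. It should also be cheap to evaluate, because redundancy makes state spaces large.

Castro, D'Argenio, Demasi and Putruele [2] proposed such a measure for *masking* fault-tolerance, which requires that faults have no observable effect. Their *masking distance* $\delta_m(A,A')$ is the value of a game. A refuter tries to expose a difference between the nominal model $A$ and the implementation $A'$ using as few faults as possible. They proved that $\delta_m$ is a directed semimetric. In particular, for three systems with growing sets of faults,
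$$\delta_m(A,A'')\le\delta_m(A,A')+\delta_m(A',A'')\tag{1}$$
[2, Theorem 11]. They compute the distance in time linear in the game graph [2, Theorem 9], which is a product of the two systems. Later work provided a tool [11] and a probabilistic version of the framework [3].

In this paper we determine exactly how the distances between successive versions are related. First, we strengthen (1) to the ultrametric inequality
$$\delta_m(A,A'')\le\max\{\delta_m(A,A'),\,\delta_m(A',A'')\}.$$
After $r$ design steps, each at distance $\varepsilon>0$, inequality (1) gives the bound $r\varepsilon$, which is vacuous once $r\ge1/\varepsilon$. The new bound is $\varepsilon$ for every $r$. Second, we show that $\delta_m(A,A')\le\delta_m(A,A'')$ whenever $\delta_m(A',A'')<1$. Third, we prove that there are no further laws. Every finite family of numbers in $\{0,1,\frac12,\frac13,\dots\}$ that obeys these two is the family of distances of some sequence of systems. The results also hold for the weak distance, as long as faults are never padded with silent steps. Without this convention even (1) fails.

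Our starting point is that the game need not be solved. Call a fault transition *harmful* if its source and target are not bisimilar once faults are disabled. If the fault-free part of $A'$ is bisimilar to $A$, then $\delta_m(A,A')=1/(1+\kappa)$, where $\kappa$ is the least number of faults on an execution of $A'$ that ends with a harmful fault.

This formula also gives faster algorithms. Suppose that the two systems are given explicitly, that they have $N$ transitions in total, and that the smaller state set has $\nu$ elements. The game graph then has at least $\nu N$ edges. We compute the strong distance in time $O(N(1+\log\nu))$ and space $O(N)$, with no assumption of determinism. For sparse systems of comparable size, this lowers the cost from quadratic to quasi-linear. We compute the weak distance over a nominal alphabet $\Sigma$ in time $O(\nu|\Sigma|N)$ and space $O(N)$, without constructing the weak transition relation.

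Section 2 recalls the definitions. Section 3 presents the formula and the triangle laws, and Section 4 the algorithms. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

A *transition system* $A=\langle S,\Sigma,E,s_0\rangle$ has a finite set of states $S$, a finite alphabet $\Sigma$, transitions $E\subseteq S\times\Sigma\times S$, and an initial state $s_0$. As in [2], every state has an outgoing transition. Different systems have disjoint state sets, and relations between states are taken on their union.

Let $\Gamma$ be a set of labels. A *$\Gamma$-bisimulation* is a symmetric relation $R$ such that, whenever $u\,R\,v$ and $u\xrightarrow{e}u'$ with $e\in\Gamma$, there is a transition $v\xrightarrow{e}v'$ with $u'\,R\,v'$. Transitions with other labels are ignored. We write $\sim_\Gamma$ for the largest $\Gamma$-bisimulation. It is an equivalence, and $\Gamma\subseteq\Delta$ implies ${\sim_\Delta}\subseteq{\sim_\Gamma}$ [9].

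**The masking game.** Let $A=\langle S,\Sigma,E,s_0\rangle$ and $A'=\langle S',\Sigma\cup\mathcal F,E',s_0'\rangle$ with $\Sigma\cap\mathcal F=\emptyset$. Transitions labelled in $\mathcal F$ are called *faults*. The game of [2] starts at the position $(s_0,s_0')$. In a round at $(s,s')$, the *refuter* selects a transition leaving $s$ or $s'$.

- If its label is in $\Sigma$, the *verifier* answers with an equally labelled transition from the other state, and the two targets form the next position. If there is no answer, the play enters the error state and stays there.
- If it is a fault $s'\xrightarrow{F}t'$, the verifier answers with a masking self-loop at $s$, and the next position is $(s,t')$.

A play that enters the error state after exactly $k$ faults has payoff $1/(1+k)$. All other plays have payoff $0$. The refuter maximizes the payoff and the verifier minimizes it. The value of the game is the *strong masking distance* $\delta_m(A,A')$.

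Rounds without faults are rounds of the ordinary bisimulation game. Hence, from a position with $s\not\sim_\Sigma s'$, the refuter can force the error state without playing any fault [12].

**The weak distance.** Suppose that $\Sigma$ contains the silent action $\tau$. The *saturation* $\widehat A$ of a system $A$ with respect to $\Sigma$ has the same states as $A$. Its $\tau$-transitions are $(\xrightarrow{\tau})^*$, and its $e$-transitions are $(\xrightarrow{\tau})^*\xrightarrow{e}(\xrightarrow{\tau})^*$ for $e\in\Sigma\setminus\{\tau\}$. Transitions labelled outside $\Sigma$ are unchanged. The *weak masking distance* is
$$\delta_m^W(A,A')=\delta_m(\widehat A,\widehat{A'}).$$

**Chains.** A *chain* is a sequence $A_0,\dots,A_r$ of transition systems whose alphabets satisfy $\Sigma_0\subseteq\dots\subseteq\Sigma_r$. Nothing is assumed about their transitions. Transitions labelled in $\Sigma_h\setminus\Sigma_{h-1}$ are faults of *generation* $h$.

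For $i<j$, the game defining $\delta_m(A_i,A_j)$ has nominal alphabet $\Sigma_i$ and fault set $\Sigma_j\setminus\Sigma_i$. Thus faults already known to $A_i$ must be matched, and later ones must be masked. Chains of three systems are the setting of [2, Theorem 11] and its proof.

For weak distances along a chain, we assume $\tau\in\Sigma_0$ and saturate every system with respect to $\Sigma_0$. So no fault of any generation is padded with silent steps. Remark 1 explains why this matters.

## 3 Masking Distance

### 3.1 Harmful Faults

The verifier cannot move the nominal model in response to a fault. A fault can therefore be masked only if it preserves the fault-free behavior of the implementation.

**Definition 1.** Let $A$ and $A'$ be as in the masking game. A fault $u\xrightarrow{F}v$ of $A'$ is *harmful* if $u\not\sim_\Sigma v$. A *harmful path* for $(A,A')$ is a path of $A'$ that starts at $s_0'$ and whose last transition is a harmful fault.

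If $s_0\not\sim_\Sigma s_0'$, let $\kappa(A,A')=0$. Otherwise, let $\kappa(A,A')$ be the least number of faults on a harmful path, the last fault included, or $\infty$ if there is no harmful path.

In particular, $\kappa(A,A')\ge1$ exactly when $s_0\sim_\Sigma s_0'$. We set $1/\infty=0$.

**Theorem 1.** *For all transition systems $A$ over $\Sigma$ and $A'$ over $\Sigma\cup\mathcal F$,*
$$\delta_m(A,A')=\frac1{1+\kappa(A,A')}.$$

Intuitively, the verifier must keep the two current states bisimilar, since otherwise the refuter wins with no further fault. All answers that do so are equally good. What remains is the refuter's choice of a path in $A'$. Applied to the saturations, the theorem also gives $\delta_m^W$, with harmfulness judged by weak bisimilarity.

As a running example we use the memory cell of [2], with arbitrary redundancy. The nominal model $A$ has states $0$ and $1$ and starts in $0$. The action $W_b$ leads to state $b$, and $R_b$ is a loop at state $b$. The implementation $A'$ stores $2t+1$ bits, initially all zero. There $W_b$ sets every bit to $b$, $R_b$ is a loop at the states with majority $b$, and a fault $F$ flips any one bit.

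Two states of $A'$ are $\Sigma$-bisimilar exactly when they have the same majority. So a fault is harmful exactly when it changes the majority, which first happens after $t+1$ flips. Hence $\delta_m(A,A')=1/(t+2)$ for every $t$. For 3, 5, 7 and 9 bits this agrees with the values computed in [2, Table 1].

### 3.2 Triangle Laws

The first property says that the fault budgets of different generations can all be spent in the same execution.

**Lemma 1.** *Let $A_0,\dots,A_r$ be a chain with $r\ge1$ and $\kappa(A_{h-1},A_h)\ge1$ for $1\le h\le r$. Every harmful path for $(A_0,A_r)$ contains, for some $h$, at least $\kappa(A_{h-1},A_h)$ faults of generation $h$.*

Counting the faults of all generations together gives the first of our two laws.

**Theorem 2.** *Let $A,A',A''$ be a chain. Then:*

- **(T1)** $\delta_m(A,A'')\le\max\{\delta_m(A,A'),\delta_m(A',A'')\}$.
- **(T2)** *If $\delta_m(A',A'')<1$, then $\delta_m(A,A')\le\delta_m(A,A'')$.*

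*Both statements also hold for $\delta_m^W$, with all three systems saturated with respect to the alphabet of $A$.*

By induction, $\delta_m(A_0,A_r)\le\max_h\delta_m(A_{h-1},A_h)$ along every chain. The two laws can also determine a distance exactly. If $\delta_m(A',A'')\le\delta_m(A,A')<1$, then $\delta_m(A,A'')=\delta_m(A,A')$.

In the running example, obtain $A''$ from $A'$ by adding a second-generation fault $G$ that flips any nonempty set of at most $c$ bits, where $c\ge1$. From the initial state, $G$ can set one bit. After that, $t$ occurrences of $F$ can enable $R_1$, which is impossible from the initial state. So this fault is harmful for $(A',A'')$, and $\delta_m(A',A'')=1/2$. Theorem 2 gives
$$\frac1{t+2}\le\delta_m(A,A'')\le\frac12 .$$
In fact $\kappa(A,A'')=\lceil(t+1)/c\rceil$, so the bounds are attained at $c=1$ and at $c=t+1$.

**Remark 1.** When comparing $A'$ with $A''$, one might treat the faults of $A'$ as ordinary visible actions and pad them with silent steps. Under that reading even (1) is false for the weak distance. Let $A$ have initial state $s$ and transitions $s\xrightarrow{a}s$, $s\xrightarrow{\tau}t$ and $t\xrightarrow{b}t$. Add $t\xrightarrow{F}t$ to obtain $A'$, and then add $s\xrightarrow{F}t$ to obtain $A''$. Theorem 1 gives $\delta_m^W(A,A')=0$ and $\delta_m^W(A,A'')=1/2$. If $F$ were padded, $A'$ and $A''$ would have the same saturation and would be at distance $0$. Under our convention their distance is $1$.

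### 3.3 Completeness of the Laws

By Theorem 1, all distances lie in $\mathbb D=\{0\}\cup\{1/k\mid k=1,2,\dots\}$. The next theorem shows that this and Theorem 2 are the only constraints, however long the chain.

**Theorem 3.** *Let $r\ge1$, and let $d_{ij}\in\mathbb D$ for $0\le i<j\le r$. The following are equivalent.*

1. *There is a chain $A_0,\dots,A_r$ with $\delta_m(A_i,A_j)=d_{ij}$ for all $i<j$.*
2. *There is a chain $A_0,\dots,A_r$ with $\delta_m^W(A_i,A_j)=d_{ij}$ for all $i<j$, where saturation is with respect to $\Sigma_0$.*
3. *For all $i<j<l$, we have $d_{il}\le\max\{d_{ij},d_{jl}\}$, and $d_{jl}<1$ implies $d_{ij}\le d_{il}$.*

For three systems, put $x=\delta_m(A,A')$ and $y=\delta_m(A',A'')$. If $y<1$, the possible values of $\delta_m(A,A'')$ are exactly the elements of $\mathbb D\cap[x,\max\{x,y\}]$. If $y=1$, every element of $\mathbb D$ is possible.

## 4 Computing the Distance

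Let $N=|E|+|E'|$ and $\nu=\min\{|S|,|S'|\}$. We work on a random access machine. The systems are given as lists of transitions, with states and labels numbered by integers of magnitude $O(N)$.

The game graph of [2] has a refuter edge for every pair consisting of a transition of one system and a state of the other. It therefore has at least $|S||E'|+|S'||E|\ge\nu N$ edges. Restricting it to reachable positions does not help in general. For two cycles of coprime lengths with the same single label, every pair of states is reachable.

By Theorem 1, it suffices to compute $\sim_\Sigma$ and a shortest path. Standard partition refinement [10, 13] does this in time $O(N\log(|S|+|S'|))$. However, that can exceed the size of the game when the nominal model is small. We avoid this loss by computing only the classes that meet the smaller system.

### 4.1 Anchored Refinement

Let $V=S\cup S'$, and let $Z$ be whichever of $S$ and $S'$ has $\nu$ elements. The states in $Z$ are called *anchors*, and a set is *anchored* if it contains an anchor. Note that $Z$ is closed under transitions.

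For $Y\subseteq V$, let $\mathit{pre}_e(Y)$ be the set of states with an $e$-transition into $Y$. To *split* a partition by $Y$ is to replace each of its members $B$ by the nonempty sets among $B\cap Y$ and $B\setminus Y$.

Following Paige and Tarjan [10], we maintain a partition $P$ of $V$ into *blocks* and a coarser partition $X$ into *cells*. We depart from their algorithm in two ways: the size of a block is its number of anchors, and the loop stops as soon as no cell contains two anchored blocks.

**Algorithm 1.**

1. Set $X=P=\{V\}$. Split $P$ by $\mathit{pre}_e(V)$ for every $e\in\Sigma$.
2. While some cell $C$ contains at least two anchored blocks:
   - Choose two of them, and let $B$ be one that has no more anchors than the other.
   - Replace $C$ in $X$ by $B$ and $C\setminus B$.
   - With these two sets fixed, split $P$ by $\mathit{pre}_e(B)$ and by $\mathit{pre}_e(C\setminus B)$ for every $e\in\Sigma$.
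3. Let $D$ be the set of states that can reach an unanchored block by zero or more $\Sigma$-transitions. Split $P$ by $D$.

**Lemma 2.** *The loop of Algorithm 1 runs at most $\nu-1$ times, and each state belongs to $B$ in at most $\log_2\nu$ iterations. On termination, every block is a union of classes of $\sim_\Sigma$, and every anchored block is a single class.*

### 4.2 Strong and Weak Distances

The final partition may fail to separate the two ends of a harmful fault. It does separate the ends of the *first* harmful fault on any path whose start is bisimilar to a nominal state, and this is all that Theorem 1 needs.

**Theorem 4.** *For explicitly given transition systems $A$ and $A'$, the distance $\delta_m(A,A')$ can be computed in time $O(N(1+\log\nu))$ and space $O(N)$. Afterwards, the value of the game from any position $(s,s')$ can be read off in constant time.*

When $\mathcal F=\emptyset$, the distance is $0$ exactly when the systems are bisimilar. So any faster algorithm for the strong distance would give an equally fast test for bisimilarity.

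If the saturations are given and have $\widehat N$ transitions, Theorem 4 computes the weak distance in time $O(\widehat N(1+\log\nu))$, whereas the weak game has at least $\nu\widehat N$ edges. But one long $\tau$-path already makes $\widehat N$ quadratic in $N$. Since Algorithm 1 performs few iterations, we can also avoid saturating at all.

**Theorem 5.** *For explicitly given transition systems $A$ and $A'$, the distance $\delta_m^W(A,A')$ can be computed in time $O(\nu|\Sigma|N)$ and space $O(N)$. In particular, for a fixed nominal model the time is linear in the size of the implementation.*

## 5 Related Work

The masking game, both distances, inequality (1) and the memory example are due to Castro et al. [2]. They also observed that the distance is $1$ exactly when the fault-free part of the implementation is not bisimilar to the nominal model. This is the case $\kappa=0$ of Theorem 1. Their approach is related to the simulation distances of Černý, Henzinger and Radhakrishna [4]. The tool MaskD [11] works on the game graph, where a shortest-path computation suffices for deterministic systems. Theorem 1 needs neither the product nor determinism.

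The case of distance $0$ has two precedents. In the probabilistic setting, Castro et al. [3] note that masking simulation becomes bisimilarity when fault-labelled self-loops are added to all states. Combined with a fault counter, this encoding can test whether $k$ faults are masked. The counter multiplies the size of the implementation by up to $k+1$, and the relevant $k$ can be linear in $|S'|$. The bound of Theorem 4 does not depend on $k$.

The other precedent comes from information-flow security. The property SBNDC of Focardi and Gorrieri [5] requires every reachable confidential transition to join states that are weakly bisimilar once confidential actions are disabled. Bossi, Focardi, Piazza and Rossi [1] relate such conditions on single transitions to bisimulation-like relations. If faults are read as confidential actions, SBNDC says that there is no harmful path. Theorem 1 is a quantitative counterpart of that correspondence.

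Algorithm 1 uses Hopcroft's smaller-half principle [8], together with the two partitions and the counters of Paige and Tarjan [10]. Valmari [13] obtained their running time for unbounded alphabets. Groote, Martens and de Vink [7] show that a logarithmic factor is unavoidable for partition refinement algorithms that compute bisimilarity. Our speed-up depends on ordinary actions being matched in both directions. For the simulation preorder, Groote and Martens [6] rule out strongly subquadratic algorithms under the Strong Exponential Time Hypothesis.

## 6 Conclusions and Future Work

The masking distance is determined by the cheapest way to reach a fault that changes the fault-free behavior of the implementation. From this description we obtained an ultrametric inequality, a characterization of the distances that occur along chains, and a quasi-linear algorithm for the strong distance.

We have not implemented the algorithms, and a comparison with MaskD remains to be done. It would also be interesting to find the exact laws for failsafe and nonmasking distances. There the behavior after a fault need not be equivalent to the nominal one, so our arguments do not apply directly.

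## Appendix: Proofs of Properties

We first record how paths are transferred between bisimilar states.

**Lemma 3.** *Let $\rho$ be a path from $u$ to $v$ on which every transition labelled outside $\Gamma$ joins two $\sim_\Gamma$-equivalent states. Let $u^*\sim_\Gamma u$. Then there is a path from $u^*$ to some $v^*\sim_\Gamma v$ whose label sequence is that of $\rho$ with the labels outside $\Gamma$ erased.*

**Proof.** Follow $\rho$ one transition at a time, keeping the current states of the two paths equivalent. Match a transition labelled in $\Gamma$ using the bisimulation property. For any other transition, stay in place; equivalence is preserved by transitivity. ⋄

**Proof of Theorem 1.** Write $\sim$ for $\sim_\Sigma$ and $\kappa$ for $\kappa(A,A')$. If $\kappa=0$, the refuter forces the error state without faults, and the value is $1$. Assume from now on that $s_0\sim s_0'$.

*Upper bound.* At every position $(s,s')$ with $s\sim s'$, let the verifier answer $\Sigma$-transitions so that the next position again lies in $\sim$. Elsewhere she plays arbitrarily. A fault $s'\xrightarrow{F}t'$ that is not harmful also preserves $\sim$, since $s\sim s'\sim t'$. Hence a play following this strategy enters the error state only after a harmful fault.

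The second components of the positions trace a path of $A'$ from $s_0'$, and its faults are exactly those of the play. So if the play enters the error state, this path has a harmful prefix, and at least $\kappa$ faults were played. Every payoff is therefore at most $1/(1+\kappa)$. This also settles the case $\kappa=\infty$.

*Lower bound.* Let $\kappa<\infty$. Fix a harmful path with $\kappa$ faults and last transition $u\xrightarrow{F}v$. The refuter plays the transitions of this path in order. As soon as the position lies outside $\sim$, she switches to a strategy that forces the error state without further faults.

Suppose that neither the switch nor the error occurs before the last transition is played. Then the position at that moment is $(s,u)$ with $s\sim u$. The next position is $(s,v)$, and $s\not\sim v$ because $u\not\sim v$, so the switch occurs there. In every case the error state is reached after at most $\kappa$ faults. The payoff is thus at least $1/(1+\kappa)$. ⋄

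**Proof of Lemma 1.** We use induction on $r$. For $r=1$ the claim is Definition 1. Let $r>1$, put $\Gamma=\Sigma_{r-1}$, and let $\rho$ be a harmful path for $(A_0,A_r)$. Its last transition $u\xrightarrow{F}v$ satisfies $u\not\sim_{\Sigma_0}v$, and hence $u\not\sim_\Gamma v$.

Suppose that some fault of generation $r$ on $\rho$ joins states that are not $\sim_\Gamma$-equivalent. The prefix ending with this fault is a harmful path for $(A_{r-1},A_r)$. It contains at least $\kappa(A_{r-1},A_r)$ faults of generation $r$, as required.

Otherwise, every fault of generation $r$ on $\rho$ joins $\sim_\Gamma$-equivalent states. In particular $F\in\Gamma$. The initial states of $A_{r-1}$ and $A_r$ are $\sim_\Gamma$-equivalent, because $\kappa(A_{r-1},A_r)\ge1$. Apply Lemma 3 to $\rho$ without its last transition. This gives a path of $A_{r-1}$ from its initial state to some $u^*\sim_\Gamma u$. Extend it by a transition $u^*\xrightarrow{F}v^*$ with $v^*\sim_\Gamma v$.

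Since ${\sim_\Gamma}\subseteq{\sim_{\Sigma_0}}$, we have $u^*\not\sim_{\Sigma_0}v^*$. The new path is therefore harmful for $(A_0,A_{r-1})$. For each $h<r$, it has as many faults of generation $h$ as $\rho$. The induction hypothesis completes the proof. ⋄

**Proof of Theorem 2.** Let the alphabets be $\Sigma\subseteq\Sigma'\subseteq\Sigma''$ and the initial states $s_0,s_0',s_0''$. Put
$$k_1=\kappa(A,A'),\qquad k_2=\kappa(A',A''),\qquad k=\kappa(A,A'').$$
By Theorem 1, (T1) says that $k\ge\min\{k_1,k_2\}$, and (T2) says that $k_2\ge1$ implies $k\le k_1$.

(T1) We may assume $k_1,k_2\ge1$. Then $s_0\sim_\Sigma s_0'\sim_{\Sigma'}s_0''$, so $s_0\sim_\Sigma s_0''$. Thus $k$ is the least number of faults on a harmful path for $(A,A'')$, or $\infty$ if there is none. By Lemma 1, every such path has at least $\min\{k_1,k_2\}$ faults.

(T2) Let $k_2\ge1$, so that $s_0'\sim_{\Sigma'}s_0''$. If $k_1=\infty$, there is nothing to prove. If $k_1=0$, then $s_0\not\sim_\Sigma s_0'\sim_\Sigma s_0''$, so $k=0$.

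In the remaining case, take a harmful path for $(A,A')$ with $k_1$ faults. All its labels lie in $\Sigma'$. It can therefore be matched from $s_0''$ by a path with the same labels whose corresponding states are $\sim_{\Sigma'}$-equivalent, and hence $\sim_\Sigma$-equivalent. The matching path is harmful for $(A,A'')$ and has $k_1$ faults. So $k\le k_1$.

For $\delta_m^W$, apply these results to the chain $\widehat A,\widehat{A'},\widehat{A''}$. ⋄

**Proof of Theorem 3.** By Theorem 2, applied to triples from the chain or from its saturation, each of conditions 1 and 2 implies condition 3.

Assume condition 3. Define $k_{ij}\in\{0,1,\dots,\infty\}$ by $d_{ij}=1/(1+k_{ij})$. For $i<j<l$ we have
$$k_{il}\ge\min\{k_{ij},k_{jl}\},\tag{K1}$$
$$k_{jl}\ge1\ \Longrightarrow\ k_{il}\le k_{ij}.\tag{K2}$$
We construct a chain with $\kappa(A_i,A_j)=k_{ij}$ for all $i<j$.

*Step 1: an order on the indices.* Write $i\sqsubset j$ if $i<j$ and $k_{ij}\ge1$. Write $i\sqsubseteq j$ if $i\sqsubset j$ or $i=j$. By (K1) these relations are transitive. Moreover,
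$$h\sqsubseteq j,\quad i\sqsubseteq j,\quad h\le i\quad\Longrightarrow\quad h\sqsubseteq i.\tag{2}$$
This is immediate if $h=i$ or $i=j$. Otherwise $h<i<j$, and (K2) gives $k_{hi}\ge k_{hj}\ge1$.

*Step 2: critical pairs.* Call $(p,q)$ *critical* if $p\sqsubset q$, $k_{pq}<\infty$, and $k_{ph}>k_{pq}$ for every $h$ with $p\sqsubset h\sqsubset q$. We claim that, whenever $i\sqsubset j$,
$$k_{ij}=\min\{k_{pq}\mid (p,q)\text{ is critical and }p\sqsubseteq i\sqsubset q\sqsubseteq j\},\tag{3}$$
where the minimum of the empty set is $\infty$.

Let $(p,q)$ occur on the right-hand side. Then $k_{ij}\le k_{iq}$, trivially if $q=j$ and by (K2) otherwise. If $p=i$, this says that $k_{ij}\le k_{pq}$. If $p\sqsubset i$, criticality and (K1) give
$$k_{pi}>k_{pq}\ge\min\{k_{pi},k_{iq}\}.$$
Hence $k_{iq}\le k_{pq}$, and again $k_{ij}\le k_{pq}$. This proves "$\le$" in (3).

For "$\ge$" we may assume $k_{ij}<\infty$. Take the least $q$ with $i\sqsubset q\sqsubseteq j$ and $k_{iq}=k_{ij}$; it exists because $j$ qualifies. If $i\sqsubset h\sqsubset q$, then $h\sqsubset j$, so $k_{ih}\ge k_{ij}$ by (K2). The inequality is strict by the choice of $q$. Thus $(i,q)$ is critical and contributes the value $k_{ij}$ to the right-hand side. This proves (3).

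*Step 3: the systems.* Define a system $U$ over the labels $a,f_0,\dots,f_r$ as follows. Its initial state $u$ has an $f_h$-loop for every $h$. For each critical pair $(p,q)$, with $K=k_{pq}$, it has a branch of fresh states
$$u\xrightarrow{a}x_0\xrightarrow{f_q}x_1\xrightarrow{f_q}\cdots\xrightarrow{f_q}x_K,$$
with an $f_p$-loop at $x_K$. Finally, every state has an $a$-loop.

Let $\Sigma_j=\{a,f_0,\dots,f_j\}$. The system $A_j$ has alphabet $\Sigma_j$. It is a copy of $U$ that retains only the $a$-transitions and the $f_h$-transitions with $h\sqsubseteq j$.

*Step 4: their distances.* Let $i<j$. If $i\not\sqsubset j$, the label $f_i\in\Sigma_i$ is enabled at the initial state of $A_i$ but not at that of $A_j$. So $\kappa(A_i,A_j)=0=k_{ij}$.

Now let $i\sqsubset j$. By (2) and transitivity,
$$\{h\mid h\sqsubseteq j,\ h\le i\}=\{h\mid h\sqsubseteq i\}.$$
Deleting from $A_j$ the transitions labelled outside $\Sigma_i$ therefore leaves a copy of $A_i$. In particular, the two initial states are $\sim_{\Sigma_i}$-equivalent. The deleted transitions are the faults of the pair $(A_i,A_j)$. By (2), they are those labelled $f_q$ with $i\sqsubset q\sqsubseteq j$.

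A loop is never harmful. So every harmful fault lies on the branch of a critical pair $(p,q)$ with $i\sqsubset q\sqsubseteq j$. Consider such a branch with the faults deleted. Each of $x_0,\dots,x_{K-1}$ has only its $a$-loop. The state $x_K$ has its $a$-loop, and it keeps its $f_p$-loop exactly when $p\sqsubseteq i$.

Thus only $x_{K-1}\xrightarrow{f_q}x_K$ can be harmful on this branch, and it is harmful exactly when $p\sqsubseteq i$. The least number of faults on a path from $u$ that ends with this transition is $K=k_{pq}$. Hence $\kappa(A_i,A_j)$ is the right-hand side of (3), which equals $k_{ij}$. Theorem 1 now gives condition 1.

For condition 2, add $\tau$ to all the alphabets without adding transitions. Saturation then only puts a $\tau$-loop on every state. This changes neither the bisimilarity relations nor the numbers $\kappa(A_i,A_j)$. ⋄

**Proof of Lemma 2.** Every cell is anchored throughout the algorithm, and each iteration adds one cell. So there are at most $\nu-1$ iterations. The number of anchors in the cell of a state $v$ starts at $\nu$, never increases, and stays positive. It is at least halved whenever $v\in B$. Hence $v\in B$ holds in at most $\log_2\nu$ iterations.

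If $Y$ is a union of classes of $\sim_\Sigma$, then so is $\mathit{pre}_e(Y)$ for each $e\in\Sigma$. By induction, all blocks and cells in steps 1 and 2 are unions of classes. The set $D$ arises from a union of blocks by repeatedly adding such predecessor sets, so it too is a union of classes. Hence every final block is a union of classes.

After step 1, and after every iteration, the following invariant holds:
$$\mathit{pre}_e(C)\text{ is a union of blocks, for every cell }C\text{ and every }e\in\Sigma.\tag{4}$$
Indeed, the algorithm enforces it for each new cell, and further splitting preserves it.

Let $P^\circ$ be the partition when the loop ends. Each cell then contains exactly one anchored block of $P^\circ$. Define $v\,R\,w$ to mean that $v,w\notin D$ and that $v$ and $w$ lie in the same block of $P^\circ$. We check that $R$ is a $\Sigma$-bisimulation.

Let $v\,R\,w$ and $v\xrightarrow{e}v'$ with $e\in\Sigma$, and let $C$ be the cell of $v'$. By (4) there is a transition $w\xrightarrow{e}w'$ with $w'\in C$. Neither $v'$ nor $w'$ lies in $D$, since otherwise $v$ or $w$ would. So both lie in anchored blocks of $P^\circ$. As $C$ contains only one such block, $v'\,R\,w'$.

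Anchors reach only anchors, so $Z\cap D=\emptyset$. Every anchored block of the final partition is therefore disjoint from $D$, and any two of its states are related by $R$. It is thus contained in one class of $\sim_\Sigma$. Being a union of classes, it equals that class. ⋄

**Proof of Theorem 4.** Run Algorithm 1, and *mark* each fault whose ends lie in different blocks. For $s'\in S'$, let $g(s')$ be the least number of faults on a path from $s'$ that ends with a marked fault, or $\infty$ if there is none. Return $1$ if $s_0$ and $s_0'$ lie in different blocks, and $1/(1+g(s_0'))$ otherwise.

*Correctness.* One of $s_0$ and $s_0'$ is an anchor. By Lemma 2, they share a block exactly when $s_0\sim_\Sigma s_0'$. Suppose that they do, and write $\kappa=\kappa(A,A')$. Blocks are unions of classes, so every marked fault is harmful. Hence $g(s_0')\ge\kappa$.

Conversely, let $\kappa<\infty$, and take a harmful path with $\kappa$ faults and last transition $u\xrightarrow{F}v$. By minimality, none of its earlier faults is harmful. Lemma 3 then shows that $u$ is $\sim_\Sigma$-equivalent to a state of $S$. Since also $u\in S'$, the state $u$ is equivalent to an anchor, whether $Z=S$ or $Z=S'$. By Lemma 2, the block of $u$ is exactly its class, so it does not contain $v$. The last fault is therefore marked, and $g(s_0')\le\kappa$.

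By Theorem 1 the output is correct. Neither the partition nor $g$ depends on the initial states, so the same rule gives the value of every position.

*Cost of computing $g$.* Give weight $1$ to faults and weight $0$ to the other transitions of $A'$. Then $g(s')$ is one plus the distance from $s'$ to the set of sources of marked faults. A backward breadth-first search with a double-ended queue computes all these distances in time $O(N)$.

*Cost of Algorithm 1.* Recall that $|V|\le N$. Store each block as a doubly linked list, together with its number of anchors and a pointer to its cell. Each state points to its block. Each cell keeps a doubly linked list of its anchored blocks, and a worklist holds the cells that have at least two. Given a set $Y$ as a list, we split $P$ by moving the elements of $Y$ into new blocks and discarding blocks that become empty. This takes time $O(|Y|)$, including all updates.

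For each state $v$, label $e\in\Sigma$ and cell $C$ with $v\in\mathit{pre}_e(C)$, keep a counter of the $e$-transitions from $v$ into $C$. Each $\Sigma$-transition points to its counter, so there are at most $N$ counters. After grouping the transitions by label, step 1 and the initialization of the counters take time $O(N)$.

Consider an iteration. By (4), $\mathit{pre}_e(C)$ is already a union of blocks. Put
$$Y_e=\mathit{pre}_e(B)\setminus\mathit{pre}_e(C\setminus B).$$
Then $\mathit{pre}_e(C\setminus B)=\mathit{pre}_e(C)\setminus Y_e$. The two splits for $e$ thus have the same effect as splitting by $\mathit{pre}_e(B)$ and by $Y_e$. In particular, labels with no transition into $B$ can be skipped.

Before any splitting, collect the $\Sigma$-transitions entering $B$. Group them by label, using a reusable array of buckets and a list of the nonempty ones. For each label $e$ that occurs, scan its transitions and transfer each one from its counter for $(v,e,C)$ to a new counter for $(v,e,B)$. A temporary pointer at the source $v$ gives access to the new counter.

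The old counter now serves for $(v,e,C\setminus B)$ and is discarded if it reaches zero. The sources encountered form $\mathit{pre}_e(B)$, and those whose old counter reaches zero form $Y_e$. So the iteration takes time
$$O\Big(\sum_{w\in B}\big(1+\operatorname{indeg}(w)\big)\Big).$$
By Lemma 2, these costs add up to $O(N\log\nu)$. Step 3 is one backward search and one split, and takes time $O(N)$. All data structures occupy space $O(N)$. ⋄

**Proof of Theorem 5.** We run the procedure of Theorem 4 on $\widehat A$ and $\widehat{A'}$ without constructing them. Its correctness has already been shown.

For $Y\subseteq V$, let $T(Y)$ be the set of states that reach $Y$ by zero or more original $\tau$-transitions. A backward search computes $T(Y)$ in time $O(N)$. In the saturations, the set of $\tau$-predecessors of $Y$ is $T(Y)$. For $e\in\Sigma\setminus\{\tau\}$, the set of $e$-predecessors is $T(\mathit{pre}_e(T(Y)))$, with $\mathit{pre}_e$ taken in the original systems.

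We dispense with the counters, list $B$ and $C\setminus B$ by scanning $V$, and compute the splitting sets one at a time by these formulas. Step 1 and each iteration then take time $O(|\Sigma|N)$ and space $O(N)$. By Lemma 2 there are at most $\nu-1$ iterations.

Every original transition is a transition of the saturation. Conversely, every saturated $\Sigma$-transition expands into a possibly empty fault-free path, and saturation leaves faults unchanged. Hence the set $D$ and the function $g$ can be computed in the original systems, in time $O(N)$. The total time is $O(\nu|\Sigma|N)$ and the space is $O(N)$. ⋄
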